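# On closed forms for the $L_p$-quantiles of the Student $t$ and the other Pearson distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every real $p\ge1$ and every Pearson distribution with a finite moment of order $p-1$, we decide whether the $L_p$-quantile has a closed form as a function of its level. A closed form is a finite expression built from arithmetic operations, radicals, exponentials, logarithms and indefinite integrals. For the Student $t$ distribution with $\nu>p-1$ degrees of freedom, one exists exactly when $\nu\in\{1,2p-2,2p\}$ or $(p,\nu)$ is one of seventeen exceptional pairs. In particular, the Student quantile has a closed form only for $\nu=1,2,4$. For odd $\nu\ge3$ it cannot be expressed even if algebraic functions, elliptic functions and solutions of linear differential equations are admitted. The proofs rest on a counterpart of Schwarz's list for inverse functions: a Schwarz triangle function has a closed form if and only if its angles belong to one of two families or to a list of 32 triples.

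**Keywords:** Quantiles; expectiles; Pearson system; Schwarz triangle functions; solvability by radicals.

## 1 Introduction

The $L_p$-quantiles of Chen (1996) include the quantiles, for $p=1$, and the expectiles of Newey and Powell (1987), for $p=2$. They are used in regression and in risk measurement, see Bellini et al. (2014). Even for standard distributions, however, few of them have a known formula. Shaw (2006) gives the quantile of the Student $t$ distribution with 1, 2 and 4 degrees of freedom, and Daouia et al. (2024) obtain several expectiles from polynomial equations of low degree. In other cases one resorts to power series (Steinbrecher and Shaw, 2008) or to contour integrals (Schadner, 2026). On the negative side, Lyon (2026) shows for a finite collection of parameters that the median of the beta distribution is not expressible by radicals.

Extending a result of Koenker (1993), Bernardi et al. (2016) proved that the Student distribution with an integer number $p$ of degrees of freedom has equal quantiles and $L_p$-quantiles. They suggested that this might help to compute the Student quantiles explicitly. Bignozzi et al. (2022) found more identities of the same kind. This leaves the question of which of these functions can be computed explicitly at all.

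We answer it for the whole Pearson system and for all real orders $p\ge1$ at which the moment of order $p-1$ is finite. For the Student distribution, the pairs $(p,\nu)$ with a closed form lie on three lines or are among seventeen isolated points. The quantiles among them are just the three known ones, so no identity between orders can produce a new closed form for a Student quantile. Other orders do give unexpected formulas, governed by the symmetry groups of the regular polyhedra. Our statements concern the $L_p$-quantile as a function of the level. They do not concern its value at a single level, or representations by series and definite integrals.

The starting point is that the $L_p$-quantile of a Student or beta distribution is a Schwarz triangle function, that is, the inverse of a ratio of two solutions of a hypergeometric equation. Schwarz (1873) and Kimura (1969) determined when the *ratio* is algebraic or Liouvillian. We need the corresponding list for its *inverse*, which to our knowledge has not been determined. Casale et al. (2020) and Blázquez-Sanz et al. (2019) prove strong transcendence results for the inverse when an associated Riccati equation has no algebraic solution. That hypothesis fails for every integer $p$ and for every algebraic case. Noordman et al. (2019) treat autonomous algebraic equations of the first order, which cover the quantiles of algebraic densities. Our use of auxiliary derivations follows the tradition of Rosenlicht (1969). In the algebraic case we use the pull-back of Klein (1877) and the transformations of Goursat (1881), with a ramification count as in Vidūnas (2009). The reduction to primitive permutation groups goes back to Ritt (1922).

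Section 2 derives the differential equation of the $L_p$-quantiles. Section 3 defines closed forms and describes those that such an equation can have. Section 4 classifies the triangle functions, and Section 5 gives the main results on $L_p$-quantiles. A case analysis on permutation groups is deferred to the Appendix.

## 2 $L_p$-quantiles of the Pearson distributions

Let $p\ge1$ be real. Let $Y$ have a density $f$ that is positive on an open interval $I$ and zero elsewhere, and assume $E|Y|^{p-1}<\infty$. Set
$$L(m)=\int_{-\infty}^m(m-y)^{p-1}f(y)\,dy,\qquad U(m)=\int_m^\infty(y-m)^{p-1}f(y)\,dy .$$
The $L_p$-quantile $\rho_{p,\tau}(Y)$ is the solution of $\tau U(m)=(1-\tau)L(m)$. Thus, as in Jones (1994), $\tau\mapsto\rho_{p,\tau}(Y)$ is the inverse of the increasing bijection
$$T=\frac{L}{L+U}:I\to(0,1).$$

The Pearson distributions are the affine images, with non-zero slope, of six laws. Four are listed in Table 1, where $a,b,\nu>0$ and $\kappa\in\mathbb R$. Each satisfies $(Af)'=Bf$.

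**Table 1.**

| Law | $f(y)$, up to a constant | $I$ | $A(y)$ | $B(y)$ |
|---|---|---|---|---|
| beta$(a,b)$ | $y^{a-1}(1-y)^{b-1}$ | $(0,1)$ | $y(1-y)$ | $a-(a+b)y$ |
| type IV$(\nu,\kappa)$ | $(1+y^2)^{-(\nu+1)/2}e^{\kappa\arctan y}$ | $\mathbb R$ | $1+y^2$ | $\kappa+(1-\nu)y$ |
| gamma$(a)$ | $y^{a-1}e^{-y}$ | $(0,\infty)$ | $y$ | $a-y$ |
| normal | $e^{-y^2/2}$ | $\mathbb R$ | $1$ | $-y$ |

A Student variable with $\nu$ degrees of freedom is $\sqrt\nu$ times a type IV$(\nu,0)$ variable. The fifth law is the beta prime$(a,b)$, the law of $Z/(1-Z)$ for $Z$ beta$(a,b)$. It covers the Fisher and Pareto distributions. The sixth is the inverse gamma$(b)$, the law of $1/Z$ for $Z$ gamma$(b)$. The moment condition means $\nu>p-1$ for type IV and $b>p-1$ for the last two laws. These two reduce to Table 1.

**Proposition 1.** *If $Y$ is beta prime$(a,b+p-1)$ and $Z$ is beta$(a,b)$, then $\rho_{p,\tau}(Y)=\rho_{p,\tau}(Z)/(1-\rho_{p,\tau}(Z))$. If $Y$ is inverse gamma$(a+p-1)$ and $Z$ is gamma$(a)$, then $\rho_{p,\tau}(Y)=1/\rho_{p,1-\tau}(Z)$.*

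*Proof.* For $y=x/(1-x)$ and $m=z/(1-z)$ we have $|m-y|=|z-x|/((1-x)(1-z))$. Hence $L_Y(m)$ and $U_Y(m)$ equal $L_Z(z)$ and $U_Z(z)$ times a common factor. In the second case take $y=1/x$ and $m=1/z$, which also exchanges $L$ and $U$. ∎

The next result is an instance of Euler's integral transformation.

**Proposition 2.** *For the laws of Table 1, $L$ and $U$ are linearly independent analytic solutions on $I$ of*
$$Au''+\big((2-p)A'-B\big)u'+(p-1)\Big(\frac{p-2}{2}A''+B'\Big)u=0. \tag{1}$$

*Proof.* Let $\eta$ be smooth with compact support in $I$, and put $g(y)=\int_0^\infty x^{p-1}\eta(y+x)\,dx$. The function $g$ vanishes for large $y$, and $g'(y)=O(|y|^{p-2})$ as $y\to-\infty$. So $Afg'$ vanishes at both ends of $I$, and $E[A(Y)g''(Y)+B(Y)g'(Y)]=0$.

Expanding $A(y)$ and $B(y)$ about $y+x$ and integrating by parts in $x$ gives
$$A(y)g''(y)+B(y)g'(y)=\int_0^\infty x^{p-1}(\mathcal A\eta)(y+x)\,dx,$$
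where
$$\mathcal A\eta=A\eta''+(B+pA')\eta'+\Big(\frac{p(p-1)}2A''+pB'\Big)\eta .$$
Therefore $\int L\,\mathcal A\eta=0$. The adjoint of $\mathcal A$ is the operator in (1), so $L$ is a weak solution. Since $A>0$ on $I$, it is an analytic solution. The same argument for $-Y$ treats $U$. Finally, $L/U$ is not constant. ∎

Write (1) as $u''+Q_1u'+Q_0u=0$, and let $\{g,x\}=(g''/g')'-\frac12(g''/g')^2$ be the Schwarzian derivative. As a ratio of two solutions, $T$ satisfies $\{T,m\}=R(m)$ with the rational function $R=2Q_0-Q_1'-Q_1^2/2$. Its inverse $y(\tau)=\rho_{p,\tau}(Y)$ therefore solves
$$\{y,\tau\}+R(y)\,y'^2=0 . \tag{2}$$
The solutions of (2) are obtained from one another by analytic continuation and Möbius changes of $\tau$.

Orders of poles will refer to the quadratic differential $R(y)\,dy^2$, in the local coordinate $x=y-\zeta$ at a finite point $\zeta$ and $x=1/y$ at infinity. Where the order is at most two, the coefficient of $dx^2$ is $(1-\alpha^2)/(2x^2)+O(1/x)$. The number $\alpha$ is the difference of the local exponents of the linear equation, and we call it the *angle* at that point. It is defined up to sign, and we take it non-negative when it is real. At an *ordinary* point, where there is no pole, the angle is 1.

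Suppose that there are no poles outside three points, and that the order at these is at most two. After a Möbius change of $y$ the points are $0,1,\infty$. If $\alpha,\beta,\gamma$ are their angles, then
$$R(y)=\frac{1-\alpha^2}{2y^2}+\frac{1-\beta^2}{2(1-y)^2}+\frac{1-\alpha^2-\beta^2+\gamma^2}{2y(1-y)} . \tag{3}$$
The solutions of (2) are then called *triangle functions* with angles $(\alpha,\beta,\gamma)$. The order of the angles is immaterial.

At a simple zero $\zeta$ of $A$, the exponents of (1) are $0$ and $p-1+B(\zeta)/A'(\zeta)$. At infinity the growth exponents are $p-1$ and $p+a+b-2$ for the beta law, and $p-1$ and $p-1-\nu$ for type IV. So the $L_p$-quantiles of these laws are triangle functions, with angles
$$(a+p-1,\ b+p-1,\ |a+b-1|)\qquad\text{for beta}(a,b), \tag{4}$$
$$\Big(p-\frac{\nu+1+i\kappa}{2},\ p-\frac{\nu+1-i\kappa}{2},\ \nu\Big)\qquad\text{for type IV}(\nu,\kappa). \tag{5}$$

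This explains the identities of Bernardi et al. (2016) and Bignozzi et al. (2022). For $\kappa=0$, the orders $p$ and $\nu+1-p$ give the same $R$. If both are at least 1, the two functions $T$ differ by a Möbius map. This map fixes $0$, $\frac12$ and $1$, so the two functions coincide.

## 3 Some useful properties of Schwarzian equations

We work with meromorphic functions of $\tau$ on a disc, which may be replaced by any smaller disc. A *tower* is a chain of differential fields $\mathbb C(\tau)=K_0\subset\dots\subset K_n$ in which every step is of one of the following kinds:

- (a) $K_{i+1}=K_i(h)$ or $K_{i+1}=K_i(e^h)$, with $h'\in K_i$;
- (b) $K_{i+1}=K_i(\wp(h),\wp'(h))$, with $h'\in K_i$ and $\wp$ a Weierstrass function;
- (c) $K_{i+1}$ is generated over $K_i$ by the solutions of a homogeneous linear differential equation with coefficients in $K_i$, and their derivatives.

A function has a *closed form* if it belongs to a tower with steps of kind (a) only. This allows radicals, arbitrary powers, logarithms, trigonometric functions and their inverses, the error function, and the incomplete beta and gamma functions. We call a function *classical* if it belongs to any tower. This also allows roots of arbitrary polynomials and elliptic, hypergeometric and Bessel functions, composed finitely many times.

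We use the following known fact (see Khovanskii, 2014): an algebraic function of $\tau$ has a closed form if and only if its Galois group over $\mathbb C(\tau)$ is solvable, that is, if and only if it is expressible by radicals.

For a transcendental solution of (2), the next result shows that an arbitrarily long tower can be replaced by a single step, up to algebraic functions.

**Proposition 3.** *Let $R$ be rational, and let $y$ be a classical solution of (2) that is transcendental over $\mathbb C(\tau)$. Then there are a polynomial $P\ne0$ of degree at most two, a primitive $t$ of $1/P(\tau)$, and $\Theta\in\{\mathrm{id},\exp,\wp\}$ such that $\Theta(t)$ and $y$ are algebraically dependent over $\mathbb C$. If $y$ has a closed form, one can take $\Theta\ne\wp$.*

*Proof.* We first find differential fields $\mathbb C(\tau)\subset K\subset F$, with
$$F=K(\Theta(h),\Theta'(h)),\qquad h'\in K,$$
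such that $y$ is algebraic over $F$ but not over $K$. Take the first $i$ for which $y$ is algebraic over $F=K_{i+1}$. If this step is of kind (a) or (b), take $K=K_i$.

Otherwise $F/K_i$ is a Picard–Vessiot extension, and we use its Galois correspondence (van der Put and Singer, 2003, Chapter 1). Some coefficient of the minimal polynomial of $y$ over $F$ is transcendental over $K_i$. It is therefore moved by the identity component of the Galois group. A connected linear algebraic group is generated by closed subgroups isomorphic to $\mathbb C$ or $\mathbb C^*$, so one such subgroup $H$ moves this coefficient. Let $K$ be the fixed field of $H$. The extension $F/K$ has group $H$, so it is of kind (a), and $K$ is algebraically closed in $F$. The coefficient is thus transcendental over $K$, and so is $y$.

Let $D$ be the derivation of $F$ that vanishes on $K$ and sends $\Theta(h)$ to $\Theta'(h)$. It commutes with $d/d\tau$, as one checks on $K$ and on $\Theta(h)$. The same holds for its unique extension to $F(y)$. Moreover $Dy\neq0$, since $y$ is transcendental over $K$.

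Applying $D$ to (2) shows that $Dy$ solves the linearisation of (2) along $y$, a linear equation of order three. By Möbius invariance, $y'$, $\tau y'$ and $\tau^2y'$ form a basis of its solutions. Hence $Dy=P(\tau)y'$, with $P\ne0$ of degree at most two. The derivation
$$\delta=P\,\frac{d}{d\tau}-D$$
annihilates $y$. It therefore annihilates the coefficients of the minimal polynomial of $y$ over $F$. One of these, say $c$, is not in $K$.

View $c$ as a non-constant rational function over $K$ on the algebraic group parametrised by $\Theta$. After subtracting a complex number from $c$ and replacing $K$ by a finite extension, we may assume that $c$ has a zero on this group that is defined over $K$. The zero is parametrised by a function $k$ with $k'\in K$. By the addition theorem, replacing $h$ with $h-k$ changes neither $F$ nor $D$. So we may assume that the zero is the identity of the group.

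Embed $F$ in $K((X))$ by sending $\Theta(h),\Theta'(h)$ to the Laurent series $\Theta(X),\Theta'(X)$. Then $c=c_jX^j+\cdots$, with $j\ge1$ and $c_j\ne0$. The derivation $\delta$ acts as $P\,d/d\tau$ on the coefficients plus $(Ph'-1)\,d/dX$. The coefficient of $X^{j-1}$ in $\delta c=0$ gives $Ph'=1$. Thus $t=h$ is a primitive of $1/P$, and $\delta\,\Theta(t)=0$.

Now $y$ and $\Theta(t)$ are constants of $\delta$ that are algebraically dependent over $K$. The constants of an extension of a differential field are linearly disjoint from that field over its own constants. The constants of $\delta$ in $K$ are $\mathbb C$, so the dependence holds over $\mathbb C$. ∎

In this situation $v=dt/dy$ is an algebraic function of $y$. At any point of the $y$-sphere, each branch of $dt$ has the form
$$dt=c\,x^{\omega-1}(1+o(1))\,dx,\qquad c\ne0,\quad\omega\in\mathbb Q .$$
Write $P=P_2\tau^2+P_1\tau+P_0$ and $\Delta=P_1^2-4P_0P_2$. Since $d\tau/dt=P(\tau)$, we have $\{\tau,t\}=-\Delta/2$. The chain rule gives
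$$R=\{t,y\}-\frac\Delta2v^2, \tag{6}$$
and in the local coordinate the right hand side becomes
$$\frac{1-\omega^2+o(1)}{2x^2}-\frac{\Delta c^2}{2}x^{2\omega-2}(1+o(1)). \tag{7}$$

**Proposition 4.** *In the situation of Proposition 3, the following hold.*

1. *If $\Theta=\mathrm{id}$, then $R$ has a pole of order greater than two. At every such pole the order is $2-2\omega$. At all other points $\omega$ is the angle.*
2. *If $\Theta\ne\mathrm{id}$, then all poles have order at most two. If the angle at a point is a positive rational number, it equals $\omega$. Otherwise $\omega=0$, $\Theta=\exp$ and $c\in\mathbb Q$.*
3. *In both cases $v=C\prod_{\zeta\in\mathbb C}(y-\zeta)^{\omega(\zeta)-1}$ for a constant $C$.*

*Proof.* Note that $\Theta(t)$, like $y$, is transcendental over $\mathbb C(\tau)$. If $\Theta=\mathrm{id}$, this forces $\Delta\neq0$. As $t$ is then a non-constant algebraic function of $y$, the exponent $\omega$ is never zero and is somewhere negative. Now (7) gives part 1.

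If $\Theta=\wp$, then $dt$ is the pull-back of a holomorphic differential, so $\omega>0$ everywhere. If $\Theta=\exp$, then $dt$ is the logarithmic differential of an algebraic function. So $\omega\ge0$, and $c\in\mathbb Q$ where $\omega=0$. By (7), the angle is $\omega$ if $\omega>0$, and $\pm c\sqrt\Delta$ if $\omega=0$. In the latter case $\sqrt\Delta$ is not a non-zero rational number. Indeed, for $\Delta\ne0$ the function $e^t$ is a Möbius function of $\tau$ raised to the power $1/\sqrt\Delta$, and it is transcendental. This gives part 2.

By parts 1 and 2, $\omega$ depends on the point and not on the branch. The quotient of $v$ by the product in part 3 is an algebraic function without finite zeros or poles, and its branches have a common order at infinity. The product of the branches is a rational function without finite zeros or poles, so that order is zero. The quotient is thus bounded, and hence constant. ∎

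## 4 Triangle functions with a closed form

The two families
$$(1,\theta,\theta)\quad\text{and}\quad(\tfrac12,\tfrac12,\theta),\qquad\theta\in\mathbb C, \tag{8}$$
have closed forms. Up to Möbius changes of $y$ and $\tau$, the functions are $\tau^{1/\theta}$ and $\tau^{1/(2\theta)}+\tau^{-1/(2\theta)}$. For $\theta=0$ they are $e^\tau$ and $e^\tau+e^{-\tau}$.

Further examples arise by pull-back. Suppose that $z=\chi(y)$, where $\chi$ is rational and $z$ is a triangle function. The angle of $y$ at a point is the angle of $z$ at its image times the multiplicity of $\chi$. Three such transformations, found in Goursat (1881), are
$$(\tfrac12,\theta,\eta)\to(\theta,\theta,2\eta),\qquad(\tfrac12,\tfrac13,\theta)\to(\tfrac12,\theta,2\theta),\qquad(\tfrac12,\tfrac13,\theta)\to(\tfrac13,\theta,3\theta). \tag{9}$$
In suitable coordinates, $\chi$ is $y^2$, or $4y^3-3y$, or the quartic map with ramification $(2,2),(3,1),(3,1)$. The degrees are at most four, so these transformations preserve closed forms and classical functions.

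We treat the transcendental functions first.

**Theorem 4.1.** *A transcendental triangle function has a closed form if and only if its angles belong to (8). It is classical if and only if they belong to (8) or are one of*
$$(\tfrac12,\tfrac14,\tfrac14),\quad(\tfrac12,\tfrac13,\tfrac16),\quad(\tfrac13,\tfrac13,\tfrac13),\quad(\tfrac23,\tfrac16,\tfrac16). \tag{10}$$

*Proof.* Let $y$ be classical and transcendental. By Proposition 4, $\Theta\neq\mathrm{id}$ and
$$v=Cy^{\omega_0-1}(1-y)^{\omega_1-1},\qquad\omega_0+\omega_1+\omega_\infty=1,\qquad\omega_j\ge0 .$$

Suppose $\Theta=\exp$, which is the case if $y$ has a closed form. The algebraic function $e^t$ has a zero, so some $\omega_j$ vanishes, say $\omega_\infty$. Continuation around $0$ multiplies $v$ by $e^{2\pi i\omega_0}$. The coefficient $c$ at infinity is rational for every branch, so this factor is $\pm1$. If $\omega_0=\omega_1=\frac12$, the angles are $(\frac12,\frac12,\theta)$. Otherwise we may assume $v=C/y$, and (6) gives angles $(\theta,1,\theta)$.

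Suppose $\Theta=\wp$, with lattice $\Lambda$. The $\omega_j$ are then positive and equal to the angles. Let $\varepsilon=e^{2\pi i\omega_j}$. By analytic continuation, $\wp(\varepsilon t+t_0)$ is algebraic over $\mathbb C(y)$ for some $t_0$, and hence over $\mathbb C(\wp(t))$. So $\Lambda$ and $\varepsilon\Lambda$ are commensurable, and $\varepsilon$ has degree at most two over $\mathbb Q$. Each angle thus has denominator $2,3,4$ or $6$. Since their sum is 1, we obtain (10).

Conversely, the first three triples in (10) are those of the Euclidean triangles that tile the plane by reflection. Their Schwarz–Christoffel maps have elliptic inverses. The fourth triple comes from the second by (9). ∎

**Theorem 4.2.** *A triangle function has a closed form if and only if its angles belong to (8) or to Table 2. In the second case it is expressible by radicals.*

**Table 2.** The 32 exceptional triples, arranged by projective monodromy group.

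| Group | Angles |
|---|---|
| trivial | $(2,2,3)$, $(2,3,4)$, $(3,3,3)$ |
| cyclic | $(\frac12,\frac32,2)$, $(\frac12,\frac32,3)$, $(\frac13,\frac23,2)$, $(\frac13,\frac43,2)$, $(\frac14,\frac34,2)$, $(\frac13,\frac13,3)$, $(\frac32,\frac32,4)$, $(\frac32,\frac32,6)$ |
| dihedral | $(\frac12,\frac13,\frac32)$, $(\frac23,\frac32,\frac32)$, $(\frac13,\frac32,\frac92)$ |
| tetrahedral | $(\frac12,\frac13,\frac13)$, $(\frac12,\frac13,\frac23)$, $(\frac12,\frac23,\frac43)$, $(\frac13,\frac13,\frac23)$, $(\frac13,\frac13,\frac43)$, $(\frac23,\frac23,\frac23)$, $(\frac23,\frac23,\frac83)$, $(\frac43,\frac43,\frac43)$ |
| octahedral | $(\frac12,\frac13,\frac14)$, $(\frac23,\frac14,\frac14)$, $(\frac13,\frac14,\frac34)$ |
| icosahedral | $(\frac12,\frac13,\frac15)$, $(\frac12,\frac15,\frac25)$, $(\frac13,\frac13,\frac25)$, $(\frac23,\frac15,\frac15)$, $(\frac13,\frac15,\frac35)$, $(\frac25,\frac25,\frac25)$, $(\frac15,\frac15,\frac45)$ |

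*Proof.* **Step 1: Klein's construction.** The branches of $\tau(y)$ differ by a group $G$ of Möbius maps. It is generated by the three local monodromies, whose product is the identity. The function $y$ is algebraic exactly when $G$ is finite.

Assume that $G$ is finite. The angles are then positive and rational, and each local monodromy has order equal to the denominator of its angle. A point of angle 1 is then ordinary, and (3) shows that the other two angles are equal. Outside (8), we thus have three points with angle different from 1. We call such points *vertices*.

Let $J$ be a rational function of degree $|G|$ that generates the invariants of $G$. Let $n(w)$ be its multiplicity at the points over $w$. Then
$$J(\tau)=\varphi(y)$$
for a rational function $\varphi$. The multiplicity of $\varphi$ at $\zeta$ is $n(\varphi(\zeta))$ times the angle at $\zeta$. The Riemann–Hurwitz formula for $J$ and $\varphi$ gives
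$$d:=\deg\varphi=\tfrac12|G|\,(\alpha+\beta+\gamma-1). \tag{11}$$
Since $\tau$ has degree $|G|$ over $\mathbb C(y)$, the degree of $y$ over $\mathbb C(\tau)$ is $d$.

**Step 2: sufficiency.** Let $S=\{\frac13,\frac14,\frac15,\frac23,\frac32\}$. For angles $(\frac12,\frac13,\theta)$ with $\theta\in S$, the group $G$ is a quotient of a finite triangle group, of order $12,24,60,12,6$ respectively. By (11), $d\le4$, so $y$ is expressible by radicals. Through (9), the same holds for
$$(\tfrac12,\tfrac13,\theta),\ (\tfrac13,\tfrac13,2\theta),\ (\tfrac23,\theta,\theta),\ (\tfrac12,\theta,2\theta),\ (\tfrac13,\theta,3\theta),\ (2\theta,2\theta,2\theta),\ (\theta,\theta,4\theta),\qquad\theta\in S. \tag{12}$$
Apart from members of (8), these are 26 triples of Table 2.

Next, $\tau=y^a(a+1-ay)$ defines a triangle function with angles $(a,2,a+1)$. For $a=\frac12,\frac13,2,3$, this is an equation of degree at most four in a power of $y$. The quartic equation $\tau^4=y(y-1)^3/(y-\frac34)^4$ gives $(\frac14,\frac34,2)$. Finally, $(\frac32,\frac32,4)$ comes from $(\frac12,\frac32,2)$ by (9).

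**Step 3: reduction of the degree.** Let $y$ have a closed form, with angles outside (8). By Theorem 4.1 it is algebraic. We prove that its angles are in Table 2 by induction on $d$. The case in which $d\le4$ or $\varphi$ is indecomposable is Proposition 6 in the Appendix.

Otherwise $\varphi=\psi\circ\chi$, with $e=\deg\chi\ge2$ and $\deg\psi\ge2$. The function $z=\chi(y)$ has a closed form and has degree $d/e$ over $\mathbb C(\tau)$. From $\psi(z)=J(\tau)$, it solves an equation (2) whose poles have order at most two. Its angle at $\xi$ is the multiplicity of $\psi$ divided by $n(\psi(\xi))$, and its points of angle 1 are ordinary. Some vertex of $z$ has an angle $\theta$ that is not the reciprocal of an integer, since otherwise $z(\tau)$ would be unbranched and hence rational. No ordinary point of $y$ lies over that vertex.

Let $k$ be the number of vertices of $z$. A quadratic differential on the sphere has at least four poles, counted with multiplicity, so $k\ge2$. Let $u$ be the number of ordinary points of $y$ over vertices of $z$. Let $j$ be the number of vertices of $y$ over ordinary points of $z$, and $r$ the total ramification of $\chi$ over ordinary points of $z$. Either $j=r=0$ or $r\ge j\ge1$, so $j+r\ne1$. The Riemann–Hurwitz formula reads
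$$u=(k-2)e-1+j+r .$$

If $k=2$, the two angles of $z$ are equal. Then $u=0$ and $j+r=1$, which is impossible. Every point counted by $u$ has multiplicity at least two, so $2u\le ke-(3-j)$. This gives $(k-4)e+1+j+2r\le0$, and hence $k=3$. Only two vertices can lie under ordinary points, so $u\le e$. Therefore
$$j=r=0,\qquad u=e-1 .$$
Thus $z$ is a triangle function with angles $(\theta_1,\theta_2,\theta)$, none equal to 1, and $\chi$ is ramified only over its vertices. By induction, these angles are in Table 2 or in the second family of (8).

**Step 4: the possible maps $\chi$.** An ordinary point over the vertex of angle $\theta_i$ has multiplicity $1/\theta_i$. If $\theta_1=\theta_2=\frac12$, the $e-1$ ordinary points leave two simple points in these two fibres. Then $y$ has two angles $\frac12$, which is excluded. Otherwise $e-1\le e/2+e/3$, and the only possibilities, up to exchanging $\theta_1$ and $\theta_2$, are the following.

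- $e=2$ and $\theta_1=\frac12$. This is the first transformation in (9).
- $e=3$, with $(\theta_1,\theta_2)=(\frac12,\frac13)$ or $(\frac13,\frac13)$. The angles of $y$ are $(\frac12,\theta,2\theta)$ or $(\theta,\theta,\theta)$ respectively.
- $e=4$, with $(\theta_1,\theta_2)=(\frac12,\frac14)$. Table 2 has no such triple with $1/\theta\notin\mathbb Z$.
- $e=4$, with $(\theta_1,\theta_2)=(\frac12,\frac13)$. The third fibre has two points. Their multiplicities are not $(2,2)$, since a product of two double transpositions of four letters is not a 3-cycle. The angles of $y$ are $(\frac13,\theta,3\theta)$.
- $e=6$, with $(\theta_1,\theta_2)=(\frac12,\frac13)$. The preimage of an arc joining the first two vertices is a connected planar graph with two trivalent nodes and three edges. It consists of three parallel edges or of two loops joined by an edge, so its faces have degrees $(2,2,2)$ or $(1,1,4)$. The angles of $y$ are $(2\theta,2\theta,2\theta)$ or $(\theta,\theta,4\theta)$.

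The triples of Table 2 that contain $\frac12$ are $(\frac12,\frac32,2)$ and triples $(\frac12,\frac13,\eta)$ or $(\frac12,\eta,2\eta)$ with $\eta\in S$. Those that contain both $\frac12$ and $\frac13$ have their third angle in $S$. Those that contain $\frac13$ twice are $(\frac13,\frac13,2\eta)$ with $\eta\in S$. The transformations above send all of these into (12), or to $(2,2,3)$ or $(\frac32,\frac32,4)$. This completes the induction. ∎

## 5 Closed forms for the $L_p$-quantiles

We begin with the Student distribution.

**Theorem 5.1.** *Let $Y$ have the Student $t$ distribution with $\nu>0$ degrees of freedom, and let $1\le p<\nu+1$. Then $\tau\mapsto\rho_{p,\tau}(Y)$ has a closed form if and only if one of the following holds.*

1. *$\nu=2p-2$ or $\nu=2p$. In this case*
$$\rho_{p,\tau}(Y)=\sqrt\nu\,\sinh\Big(\frac1\nu\log\frac{\tau}{1-\tau}\Big).$$
2. *$\nu=1$. In this case, taking the limit when $p=1$,*
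$$\rho_{p,\tau}(Y)=\tan\Big(\frac1{p-1}\arctan\Big((2\tau-1)\tan\frac{\pi(p-1)}2\Big)\Big).$$
3. *$(p,\nu)$ is one of the seventeen pairs below. In this case $\rho_{p,\tau}(Y)$ is expressible by radicals.*

| $\nu$ | $\frac25$ | $\frac12$ | $\frac23$ | $\frac45$ | $\frac43$ | $\frac83$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|---|---|---|---|---|
| $p$ | $\frac{31}{30},\frac{11}{10}$ | $\frac{13}{12}$ | $\frac{31}{30},\frac{13}{12},\frac76,\frac32$ | $\frac{11}{10}$ | $\frac32$ | $\frac76,\frac52$ | $\frac53,\frac73$ | $1,4$ | $2,5$ |

*Proof.* By (5), the angles are $(\mu,\mu,\nu)$ with $\mu=|p-(\nu+1)/2|$. They belong to (8) exactly when $\mu=\frac12$ or $\nu=1$. For the variable $Y/\sqrt\nu$, the function $T(m)$ is then a Möbius image of $e^{\nu\operatorname{arsinh}m}$ or of $\tan(\mu\arctan m)$ respectively; for $\mu=0$ the latter is replaced by $\arctan m$. The values $T(-\infty)=0$, $T(0)=\frac12$ and $T(\infty)=1$ give the two formulas.

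Table 2 contains seventeen triples of the form $(\mu,\mu,\nu)$. The range of $p$ requires $2\mu<\nu+1$. This removes $(2,2,3)$, $(3,3,3)$, $(\frac43,\frac43,\frac43)$ and $(\frac32,\frac32,\frac23)$. For each of the other thirteen, $p=(\nu+1)/2+\mu$ is admissible. The value $p=(\nu+1)/2-\mu$ is at least 1 for four of them, those with $\nu=\frac83,3,4,6$. These are the listed pairs, and Theorem 4.2 concludes the proof. ∎

The next theorem covers the whole system.

**Theorem 5.2.** *Let $p\ge1$, and let $Y$ have a Pearson distribution with $E|Y|^{p-1}<\infty$. Then $\tau\mapsto\rho_{p,\tau}(Y)$ has a closed form if and only if, up to an affine transformation, one of the following holds.*

1. *$Y$ is a Student variable and $(p,\nu)$ is as in Theorem 5.1.*
2. *$Y$ is beta$(a,b)$ or beta prime$(a,b+p-1)$, where $a,b>0$ satisfy one of these conditions, possibly after being exchanged:*
   - *$a=b=1$;*
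   - *$a=p=1$;*
   - *$a=\frac32-p$ and $b\in\{\frac32-p,\ p-1,\ p\}$;*
   - *$(a+p-1,\ b+p-1,\ |a+b-1|)$ is in Table 2.*
3. *$p=1$, and $Y$ is exponential, the reciprocal of an exponential variable, or of type IV with $\nu=1$.*

*For the normal, gamma and inverse gamma laws, and for type IV with $\kappa\neq0$, the $L_p$-quantile is not even classical outside case 3.*

*Proof.* An affine transformation of $Y$ changes $\rho_{p,\tau}$ affinely and possibly replaces $\tau$ by $1-\tau$. By Proposition 1, it is enough to consider Table 1.

For the beta law we apply Theorem 4.2 to (4). Consider the first family of (8). If $|a+b-1|=1$ and the other two angles are equal, then $a=b=1$. If $a+p-1=1$ and the other two are equal, then $b+(p-1)=|b-(p-1)|$, so $a=p=1$. In the second family we may assume $a+p-1=\frac12$. Then $b+p-1=\frac12$ or $a+b-1=\pm\frac12$, which gives the three values of $b$.

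For type IV with $\kappa\ne0$, two of the angles (5) are not real, so the function is transcendental. By Theorem 4.1, it is classical only if $\nu=1$ and these two angles agree up to sign. This means $p=1$, and the angles then belong to (8).

For the normal law, $Q_1=m$ and $R(m)\sim-m^2/2$, so there is a pole of order six at infinity. For the gamma law,
$$Q_1=1+\frac{2-p-a}{m},\qquad Q_0=\frac{1-p}{m},\qquad R(m)\to-\frac12,$$
so the order is four. The Schwarzian derivative of an algebraic function has poles of order at most two. Hence the $L_p$-quantile is transcendental in both cases. If it is classical, part 1 of Proposition 4 applies.

For the normal law this gives $\omega_\infty=-2$. But part 3 makes $v$ constant, so that $\omega_\infty=-1$, a contradiction. For the gamma law we get $\omega_\infty=-1$ and $v=Cm^{a+p-2}$, so $a+p=2$ and $v$ is constant. By (6), $R=2(1-p)/m-\frac12$ is then constant. Hence $p=a=1$, and the quantile is $-\log(1-\tau)$. ∎

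The classification is especially simple for $p=1$ and for large $p$.

**Corollary 1.** *Up to affine transformations, the Pearson distributions whose quantile function has a closed form are:*

- *the Student laws with $\nu=2,4$ and the type IV laws with $\nu=1$, including the Cauchy law;*
- *the exponential law and its reciprocal;*
- *the beta and beta prime laws with $a=1$, or $b=1$, or $(a,b)$ equal, in either order, to $(\frac12,\frac12)$, $(2,\frac13)$, $(2,\frac12)$, $(2,2)$ or $(2,3)$.*

*Proof.* Set $p=1$ in Theorem 5.2. The triples of Table 2 of the form $(a,b,|a+b-1|)$ are $(a,2,a+1)$ with $a=\frac13,\frac12,2,3$. ∎

**Corollary 2.** *Let $p>5$, or let $p>2$ be irrational. Up to affine transformations, exactly four Pearson distributions with a finite moment of order $p-1$ have an $L_p$-quantile in closed form. They are the uniform law, the Pareto law of index $p$, and the Student laws with $2p-2$ and $2p$ degrees of freedom.*

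*Proof.* A triple (4) from Table 2 forces $p$ to be rational. It also forces $p<4$, since two of the angles exceed $p-1$ and the second largest angle is at most 3. The pairs in Theorem 5.1 have rational $p\le5$. Only the first case of Theorem 5.1 and the case $a=b=1$ remain. ∎

Finally we return to the setting of Bernardi et al. (2016) and admit all classical functions.

**Corollary 3.** *Let $Y$ be a Student variable with $\nu$ degrees of freedom, and let $p$ be an integer with $1\le p<\nu+1$. Then $\tau\mapsto\rho_{p,\tau}(Y)$ is classical if and only if $\nu$ is an even integer, or $p=1$ and $\nu\in\{\frac13,\frac12,\frac23,1\}$.*

*Proof.* For even $\nu$, the distribution function and the truncated moments are algebraic (Bernardi et al., 2016, Section 3). So are $T$ and its inverse.

Conversely, suppose that $T$ is algebraic. Since $L+(-1)^{p-1}U$ is a non-zero polynomial, $L$ is algebraic. So is the distribution function $L^{(p-1)}/(p-1)!$, and in particular $\nu$ is rational. By Chebyshev's theorem on binomial integrals, $\int(1+y^2)^q\,dy$ with rational $q$ is elementary only if $2q\in\mathbb Z$. Thus $\nu$ is an integer. For odd $\nu$ the density is rational, and its residue at $i$ is non-zero because its integral is 1. Its primitive is then not algebraic. Hence $\nu$ is even.

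In the transcendental case we apply Theorem 4.1 to $(\mu,\mu,\nu)$. The value $\mu=\frac12$ would make $\nu$ even, and $\nu=1$ forces $p=1$. The triples (10) give $\nu=\frac12,\frac13,\frac23$, each with $p=1$. ∎

## Appendix

We keep the notation of Step 1 in the proof of Theorem 4.2. We need a standard fact on permutation groups.

**Proposition 5.** *Let $M$ be a primitive group on $d\ge5$ points with a non-trivial solvable normal subgroup. Then $d$ is a power of a prime $\ell$, and the number of fixed points of any element is zero or a power of $\ell$. In particular, a non-trivial element moves at least $d(1-1/\ell)$ points. A non-trivial element that is a single cycle has at most one fixed point.*

*Proof.* The group has an elementary abelian regular normal subgroup. It therefore acts by affine maps on a vector space over $\mathbb F_\ell$ (Dixon and Mortimer, 1996, Chapter 4), and non-empty fixed sets are affine subspaces.

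Suppose that a cycle $g$ fixes two points, which we take to be $0$ and $v$. Translation by $v$ commutes with $g$, so on the support of $g$ it agrees with a power $g^j$. The linear map $g^j-1$ then takes exactly the values $0$ and $v$, and its kernel is the fixed space of $g$. Thus $\ell=2$ and $g$ fixes a hyperplane pointwise. Such a map has order two, while $g$ is a cycle of length $d/2$. This gives $d=4$, a contradiction. ∎

**Proposition 6.** *Let $y$ be an algebraic triangle function with a closed form and with angles outside (8). If $d\le4$ or $\varphi$ is indecomposable, then the angles are in Table 2.*

*Proof.* Let $M$ be the monodromy group of $\varphi$. Since $\mathbb C(\tau)/\mathbb C(J)$ is Galois, the Galois group of $y$ over $\mathbb C(\tau)$ is a normal subgroup of $M$. It is transitive and solvable. If $d\ge5$, then $\varphi$ is indecomposable, so $M$ is primitive and Proposition 5 applies.

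Write $\sigma_w\in M$ for the local monodromy over $w$. Its cycle lengths are the multiplicities in that fibre, so the cycles of ordinary points become trivial in $\sigma_w^{n(w)}$. We go through the finite groups of Möbius maps.

**$G$ is trivial.** The angles are integers between $2$ and $d$, with sum $2d+1$. For $d\le4$ this gives $(2,2,3)$, $(2,3,4)$ and $(3,3,3)$. Any two angles have sum greater than $d$, so the vertices lie in different fibres and each gives a single cycle. For $d\ge5$ we would get $2d+1\ge3(d-1)$, which is false.

**$G$ is cyclic of order $n\ge2$.** Take $J=\tau^n$. If all three vertices were zeros or poles of $\varphi$, then $\varphi$ would be ramified only over $0$ and $\infty$. It would then have only one zero and one pole, a contradiction. So one vertex lies over another point, has an integer angle $k\ge2$, and gives a $k$-cycle in $M$. The other angles are $r_1/n$ and $r_2/n$, in lowest terms.

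By the Riemann–Hurwitz formula, $\varphi$ has $k+1$ zeros and poles. Their multiplicities are $r_1$, $r_2$ and, $k-1$ times, $n$. They split into two groups of sum $d$, and
$$2d=r_1+r_2+n(k-1).$$
For $d\le4$, the solutions outside (8) are
$$(n;r_1,r_2;k)=(2;1,3;2),\ (2;1,3;3),\ (3;1,2;2),\ (3;1,4;2),\ (3;1,1;3),\ (4;1,3;2).$$
All of them are in Table 2. For $d\ge5$ we have $k\ge d-1$, which forces $n=2$ and $r_1+r_2\le4$. Outside (8) this means $\{r_1,r_2\}=\{1,3\}$. But then $\sigma_0^2$ or $\sigma_\infty^2$ is a 3-cycle, contrary to Proposition 5.

**$G$ is dihedral of order $2n\ge4$.** Two of the generators are reflections and the third generates the rotations. The angles are $(k+\frac12,\ l+\frac12,\ r/n)$, with $k\ge l\ge0$, $k\ge1$ and $r$ prime to $n$. By (11),
$$d=n(k+l)+r .$$
The map $J$ has three critical values, with multiplicities $2,2,n$. The third vertex lies over the last one, and the other two vertices lie over the first two. For $d\le4$, the only triple outside (8) is $(\frac32,\frac12,\frac13)$.

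Let $d\ge5$. If $r\ge2$, then $M$ contains an $r$-cycle with $n(k+l)\ge2$ fixed points. Hence $r=1$. Suppose that $l=0$ or that the first two vertices lie in different fibres. Then $M$ contains a $(2k+1)$-cycle with $(n-2)k+nl$ fixed points. This number is at most one only if $l=0$ and either $n=2$ or $(n,k)=(3,1)$. The first alternative belongs to (8), and the second has $d=4$.

Suppose instead that $l\ge1$ and that both vertices lie over the same point $w$. Another fibre then consists of double points, so $d$ is even and is a power of 2. It follows that $k+l$ is odd, so $k>l$. The element $\sigma_w^{2(2l+1)}$ moves exactly $2k+1$ points. Its number of fixed points is odd and at least $2l+1\ge3$, contrary to Proposition 5.

**$G$ is tetrahedral, octahedral or icosahedral.** Write the angles in lowest terms, with numerators $a,b,c$. By the list of Schwarz (1873), the denominators follow one of the nine patterns below, and in the pattern $(3,3,3)$ the sum $a+b+c$ is even. The degree is given by (11). The last column lists the solutions of $1\le d\le4$, up to exchanging numerators with equal denominators.

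| Order of $G$ | Denominators | $d$ | $(a,b,c)$ with $d\le4$ |
|---|---|---|---|
| 12 | $(2,3,3)$ | $3a+2b+2c-6$ | $(1,1,1),(1,1,2)$ |
| 12 | $(3,3,3)$ | $2a+2b+2c-6$ | $(1,1,2)$ |
| 24 | $(2,3,4)$ | $6a+4b+3c-12$ | $(1,1,1)$ |
| 24 | $(3,4,4)$ | $4a+3b+3c-12$ | $(2,1,1),(1,1,3)$ |
| 60 | $(2,3,5)$ | $15a+10b+6c-30$ | $(1,1,1)$ |
| 60 | $(2,5,5)$ | $15a+6b+6c-30$ | $(1,1,2)$ |
| 60 | $(5,3,3)$ | $6a+10b+10c-30$ | $(2,1,1)$ |
| 60 | $(3,5,5)$ | $10a+6b+6c-30$ | $(2,1,1),(1,1,3),(1,2,2)$ |
| 60 | $(5,5,5)$ | $6a+6b+6c-30$ | none |

At a vertex over $w$, the denominator equals $n(w)$. Indeed, the only other possibility is a generator that is the square of an element of order four in the octahedral group $S_4$. The three generators would then generate a cyclic subgroup of the quotient $S_3$, which is impossible. Hence the multiplicity of $\varphi$ at a vertex is the numerator.

The entry $(1,2,2)$ would give a quartic map with ramification $(2,2),(3,1),(2,2)$. This does not exist, because a product of two double transpositions of four letters is not a 3-cycle. All other entries in the last column give triples of Table 2.

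Let $d\ge5$. Some numerator is then at least 2. The non-trivial cycles of $g=\sigma_w^{n(w)}$ have as lengths the numerators greater than 1 of the vertices over $w$. If there were exactly one such cycle, its length would be at least $d-1$. For the three groups, the table would give respectively
$$d\ge2(d-2),\qquad d\ge3(d-2)-2,\qquad d\ge6(d-2)-12,$$
and each of these fails for $d\ge5$. So every vertex with numerator greater than 1 shares its fibre with another such vertex. This excludes the patterns $(2,3,4)$ and $(2,3,5)$. In the pattern $(3,3,3)$ we have $d\equiv2\pmod4$, and in $(5,5,5)$ we have $6\mid d$. In neither case is $d$ a prime power.

In the five remaining patterns, $a=1$ and $b,c\ge2$, and the last two vertices lie in one fibre. The corresponding element $g$ moves $s=b+c\ge4$ points, and Proposition 5 requires $s\ge d/2$.

- For $(2,5,5)$ and $(5,3,3)$ we have $d=6s-15$ and $d=10s-24$. Both force $s\le3$.
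- For $(3,5,5)$ we have $d=6s-20$. Then $s\le5$ and $d\in\{4,10\}$, which is impossible.
- For $(3,4,4)$ we have $d=3s-8$, so $s\le8$, with $b$ and $c$ odd. Either $d=10$, or $d=16$ and $\{b,c\}=\{3,5\}$. In the second case $g^3$ is a 5-cycle. Both contradict Proposition 5.
- For $(2,3,3)$ the degree $d=2s-3$ is odd, so $s\ge2d/3$ and $s\le6$. The other points of the fibre are triple, so $d\equiv s\pmod3$, that is, $3\mid s$. Hence $\{b,c\}=\{2,4\}$, and the triple $(\frac12,\frac23,\frac43)$ is in Table 2. ∎

## References

Bellini, F., B. Klar, A. Müller, and E. Rosazza Gianin (2014). Generalized quantiles as risk measures. *Insurance Math. Econom.* 54, 41–48.

Bernardi, M., V. Bignozzi, and L. Petrella (2016). On the $L_p$-quantiles for the Student $t$ distribution. arXiv:1605.07947.

Bignozzi, V., L. Merlo, and L. Petrella (2022). Inter-order relations between moments of a Student $t$ distribution, with an application to $L_p$-quantiles. arXiv:2209.12855.

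Blázquez-Sanz, D., G. Casale, J. Freitag, and J. Nagloo (2019). Some functional transcendence results around the Schwarzian differential equation. arXiv:1912.09963.

Casale, G., J. Freitag, and J. Nagloo (2020). Ax–Lindemann–Weierstrass with derivatives and the genus 0 Fuchsian groups. *Ann. of Math.* 192, 721–765.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

Daouia, A., G. Stupfler, and A. Usseglio-Carleve (2024). An expectile computation cookbook. *Stat. Comput.* 34.

Dixon, J. D. and B. Mortimer (1996). *Permutation Groups*. Springer.

Goursat, É. (1881). Sur l'équation différentielle linéaire qui admet pour intégrale la série hypergéométrique. *Ann. Sci. École Norm. Sup.* (2) 10, 3–142.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* 20, 149–153.

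Khovanskii, A. (2014). *Topological Galois Theory*. Springer.

Kimura, T. (1969). On Riemann's equations which are solvable by quadratures. *Funkcial. Ekvac.* 12, 269–281.

Klein, F. (1877). Über lineare Differentialgleichungen. *Math. Ann.* 12, 167–179.

Koenker, R. (1993). When are expectiles percentiles? *Econometric Theory* 9, 526–527.

Lyon, R. F. (2026). On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202.

Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Noordman, M. P., M. van der Put, and J. Top (2019). Autonomous first order differential equations. arXiv:1904.08152.

Ritt, J. F. (1922). On algebraic functions which can be expressed in terms of radicals. *Trans. Amer. Math. Soc.* 24, 21–30.

Rosenlicht, M. (1969). On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS* 36, 15–22.

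Schadner, W. (2026). A general technique for explicit quantile representations. arXiv:2611.06459.

Schwarz, H. A. (1873). Ueber diejenigen Fälle, in welchen die Gaussische hypergeometrische Reihe eine algebraische Function ihres vierten Elementes darstellt. *J. Reine Angew. Math.* 75, 292–335.

Shaw, W. T. (2006). Sampling Student's T distribution: use of the inverse cumulative distribution function. *J. Comput. Finance* 9, 37–73.

Steinbrecher, G. and W. T. Shaw (2008). Quantile mechanics. *European J. Appl. Math.* 19, 87–112.

van der Put, M. and M. F. Singer (2003). *Galois Theory of Linear Differential Equations*. Springer.

Vidūnas, R. (2009). Algebraic transformations of Gauss hypergeometric functions. *Funkcial. Ekvac.* 52, 139–180.
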